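# Near-Optimal Scheduling for Discounted LTL: Polynomial Space for Exponential Discounting, and Tight Bounds Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near-optimal scheduling asks for a path of a Kripke structure whose truth value, for a formula of LTL with future discounting, is within a given margin of the supremum. Nakagawa and Hasuo solved this problem for monotone continuous quality operators. For exponential discounting with the average operator they obtained an EXPSPACE bound.

We lower this bound to PSPACE, which is optimal. The new bound holds with the discount factors and the margin in binary, and it does not need monotonicity. It covers polynomial-time Lipschitz operators, and also any fixed finite set of continuous semialgebraic operators. For arbitrary computable discounting functions and computable continuous operators the problem remains solvable.

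We also determine the exact complexity for every fixed discounting function that is polynomial-time computable, has an at most exponential event horizon, and is eventually log-convex or log-concave. With polynomial-time Lipschitz operators that include the average, the decision version is complete for a space class given by how long the function takes to become approximately exponential.

## 1 Introduction

A Boolean specification separates correct behaviours from incorrect ones. It does not rank the correct ones, although a designer usually prefers a quick response to a slow one. Quantitative temporal logics supply such a ranking by taking truth values in $[0,1]$. For instance, the discounted eventuality $\mathsf F_\eta\,p$ has the value $\eta(i)$ when $p$ first holds at time $i$, where $\eta$ decreases to $0$.

**LTL with Discounting and Quality Operators.** The logic $\mathrm{LTL}^{\rm disc}[\mathcal D,\mathcal F]$ comes from work of Almagor, Boker and Kupferman [1, 2]. It has a discounted until for each function in $\mathcal D$ and a connective for each operator in $\mathcal F$. The basic operator is the average $\oplus$, which expresses trade-offs. Together with discounting it makes threshold model checking undecidable [2].

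Nakagawa and Hasuo [12] showed that optimization is still possible if a margin $\varepsilon>0$ is allowed. Their main theorem finds an $\varepsilon$-optimal path whenever all operators are monotone and continuous. For exponential discounting and $\mathcal F=\{\oplus\}$, they bound the size of their automaton by a double exponential and obtain an EXPSPACE algorithm. Their PSPACE bound is for $\mathcal F=\emptyset$ only. In both bounds a discount factor $a/b$ is taken to have length $a+b$, that is, it is written in unary.

**Our Contribution: Scheduling in Polynomial Space.** Our main theorem (Thm. 4.6) strengthens these results in three ways.

- Monotonicity is dropped. It is enough that the discounting functions and the continuous operators are effectively given.
- For exponential discounting, polynomial space suffices, with all numbers in binary. This holds for $\oplus$, for every polynomial-time Lipschitz family, and for every fixed finite set of continuous semialgebraic operators. The decision version is PSPACE-complete.
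- For a fixed formula with exponential discounting and such Lipschitz operators, the running time is polynomial in the size of the system and the bit length of $\varepsilon$.

The automaton of [12] follows each pending obligation up to its *event horizon*, the time after which its contribution is negligible. In a formula like $\mathsf G(\mathsf F_\eta p\oplus\mathsf F_\eta q)$ a new obligation starts at every step, so many are pending at once. For exponential discounting we instead store one approximate value per subformula, which all these obligations share.

In the exponential and Lipschitz case, the same automaton gives near-optimal controllers for open systems and for Markov decision processes in doubly exponential time (Cor. 4.7). Both were listed as future work in [12].

**Beyond Exponential Discounting.** For general $\eta$ we store a window of values. Its length is the *stationarity horizon* $s_\eta(n)$, the time after which $\eta$ agrees with an exponential function up to $2^{-n}$. This turns out to be the right measure. Under the three conditions on $\eta$ given in the abstract, and for a polynomial-time Lipschitz family containing $\oplus$, the decision version is complete for
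$$\textstyle\bigcup_{c\ge1}\mathrm{NSPACE}\bigl(n^c\,(1+s_\eta(n^c))\bigr)$$
(Thm. 5.2). These classes include PSPACE, EXPSPACE and infinitely many classes strictly between them.

**Related Work.** The closest work is [12], whose EXPSPACE bound is the best that we know of in the presence of $\oplus$. Other work relates to ours as follows.

- *Finitely vs. infinitely many values.* Without discounting, a formula has finitely many values. In [1] the Vardi–Wolper tableau [17] is extended by labelling subformulas with these values. We use that tableau, including its acceptance condition for until. What we add is a finite-valued approximation of discounting that can be checked locally.
- *Thresholds vs. margins.* Event horizons come from [2], which decides threshold model checking without $\oplus$. The extension to Strategy Logic in [11] does not include $\oplus$ either.
- *Discounted sums vs. nested discounting.* Rounding is an established way of obtaining finite automata for discounted sums [6, 9]. Piecewise-Lipschitz utilities of a discounted sum are treated in [7]. In our setting, discounted and undiscounted fixed points are nested freely with the operators.
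- *Nondeterministic vs. probabilistic systems.* Expected values are optimized in [3] for quality operators without discounting. In [4], near-optimal policies are obtained by unrolling, for a logic without $\oplus$ in which every temporal operator is discounted.

The special status of exponential discounting as the time-consistent one is classical in economics [16].

**Organization of the Paper.** In §2 we recall the logic and state the problems. In §3 we introduce the finite-valued semantics and its automaton, which §4 uses to prove the main theorem. The classification of discounting functions is in §5, and §6 concludes. Proofs not given in the text are in Appendix A.

**Notations and Terminologies.** A *computation* is a word $\pi=\pi_0\pi_1\ldots\in\mathcal P(AP)^\omega$, and $\pi^t$ is its suffix from position $t$. A *Kripke structure* $\mathcal K$ is a finite directed graph without dead ends whose states are labelled by subsets of $AP$. Paths are infinite, may start anywhere, and are evaluated through their labels. A *lasso* is an ultimately periodic path, given by its prefix and its period.

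On numbers, $\wedge$ and $\vee$ mean $\min$ and $\max$. An empty minimum is $1$, an empty maximum is $0$, and $0^0=1$. Logarithms are binary and $\|\cdot\|$ is the maximum norm. Space bounds do not count the write-only output tape.

## 2 The Logic $\mathrm{LTL}^{\rm disc}[\mathcal D,\mathcal F]$, and Its Scheduling Problem

A *discounting function* is a strictly decreasing $\eta:\mathbb N\to[0,1]$ with limit $0$. The set $\mathcal D_{\exp}$ consists of the functions $\exp_\lambda(i)=\lambda^i$ for rational $\lambda\in(0,1)$. A *quality operator* is a map $f:[0,1]^k\to[0,1]$, for example $x\oplus y=(x+y)/2$.

**Definition 2.1 (syntax and semantics [1, 2, 12]).** Formulas are given by
$$\varphi::=\mathtt{True}\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf U_\eta\,\varphi\mid f(\varphi,\dots,\varphi),$$
where $p\in AP$, $\eta\in\mathcal D$ and $f\in\mathcal F$. We have $[\![\pi,\mathtt{True}]\!]=1$, and $[\![\pi,p]\!]$ is $1$ if $p\in\pi_0$ and $0$ otherwise. The connectives $\neg$, $\wedge$ and $f$ act on values as $1-v$, $\min$ and $f$. Further, $[\![\pi,\mathsf X\psi]\!]=[\![\pi^1,\psi]\!]$ and
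$$[\![\pi,\psi_1\,\mathsf U_\eta\,\psi_2]\!]=\sup_{i}\Bigl(\eta(i)[\![\pi^i,\psi_2]\!]\wedge\min_{j<i}\eta(j)[\![\pi^j,\psi_1]\!]\Bigr).\tag{1}$$
The clause for $\mathsf U$ is (1) with $\eta$ replaced by the constant $1$.

We use $\vee,\to,\leftrightarrow,\mathsf F,\mathsf G,\mathsf F_\eta$ as the usual abbreviations, and $|\varphi|$ is the number of nodes in the syntax tree. All rationals in the input, including discount factors, are written in binary. Let $\mathrm{opt}(\mathcal K,\varphi)$ be the supremum of $[\![\xi,\varphi]\!]$ over the paths $\xi$ of $\mathcal K$.

**Definition 2.2 (the problems).** Let $\mathcal K$, $\varphi$ and a rational $\varepsilon\in(0,1)$ be given.

- *Near-optimal scheduling* [12] asks for an *$\varepsilon$-optimal* path, that is, a path $\xi$ with $[\![\xi,\varphi]\!]\ge\mathrm{opt}(\mathcal K,\varphi)-\varepsilon$.
- Its decision version, the *gap problem*, has a further rational input $v$. It asks us to accept if $\mathrm{opt}(\mathcal K,\varphi)\ge v+\varepsilon$ and to reject if $\mathrm{opt}(\mathcal K,\varphi)\le v-\varepsilon$. Otherwise either answer is allowed.

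An algorithm needs access to the functions in a formula. This is left implicit in [12], and we make it explicit.

**Definition 2.3 (effectiveness).** A discounting function is *effective* if $\eta(i)$ can be computed to within $2^{-n}$ from $i$ in binary and $n$ in unary. It is *polynomial-time computable* if this takes polynomial time.

A *modulus* of an operator $f$ is a nondecreasing $\omega:\mathbb N\to\mathbb N$ with $\omega(n)\ge n$ such that
$$\|x-y\|\le2^{-\omega(n)}\quad\text{implies}\quad|f(x)-f(y)|\le2^{-n}.$$
A continuous operator is *effective* if it has a computable modulus and can be evaluated to within $2^{-n}$ at rational points.

**Definition 2.4 (classes of operators).** A *polynomial-time Lipschitz family* is a set of operators, named by finite strings, with two polynomial-time algorithms. One computes an integer Lipschitz constant of $f$ from its name. The other computes $f(x)$ to within $2^{-n}$ from the name, a rational point $x$, and $n$ in unary.

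An operator is *semialgebraic* if its graph is defined by a Boolean combination of polynomial inequalities with integer coefficients.

**Example 2.5.** The averages with rational weights, the product, the truncated sum and the non-monotone distance $|x-y|$ together form a polynomial-time Lipschitz family. The geometric mean $\sqrt{xy}$ is continuous and semialgebraic but not Lipschitz.

**Remark 2.6.** Continuity cannot simply be omitted. With $\oplus$ and discounting, it is undecidable whether some computation gives $\varphi$ a value above a given threshold [2]. Applying a step function to $\varphi$ turns this question into an instance of the gap problem.

## 3 Value Tableaux

We replace multiplication by $\eta(i)$ with a monotone map $g_i$. From some index on, these maps are generated by iterating a single map that eventually sends every value to $0$.

**Definition 3.1 ($\tau$-scheme).** Let $\tau>0$. A *$\tau$-scheme* for $\varphi$ consists of:

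1. a set $Y$ with $\{0,1\}\subseteq Y\subseteq[0,1]$, closed under $v\mapsto1-v$;
2. for each operator $f$ in $\varphi$, a map $\hat f:Y^k\to Y$ with $|\hat f-f|\le\tau$ on $Y^k$;
3. for each $\eta$ in $\varphi$, integers $K_\eta\ge0$ and $R_\eta\ge1$, and nondecreasing maps $g_0,\dots,g_{K_\eta},r:Y\to Y$.

The maps in item 3 depend on $\eta$. We require the iterate $r^{R_\eta}$ to be constantly $0$. Setting $g_{K_\eta+i}=g_{K_\eta}\circ r^i$, we also require
$$|g_i(v)-\eta(i)v|\le\tau\qquad\text{for all }i\in\mathbb N,\ v\in Y.\tag{2}$$

The *surrogate value* $\langle\pi,\psi\rangle$ is defined as in Def. 2.1, with $\hat f$ in place of $f$ and $g_i(v)$ in place of $\eta(i)v$.

For each subformula $\psi=\psi_1\,\mathsf U_\eta\,\psi_2$ we introduce a symbol $\psi^\circ$, called its *tail*. Its surrogate value is defined like that of $\psi$, with $r^i$ in place of $g_i$. Let $\mathrm{cl}(\varphi)$ be the set of subformulas and tails, so that $|\mathrm{cl}(\varphi)|\le2|\varphi|$.

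Define finite subsets of $Y$ by
$$\begin{aligned}
&V(\mathtt{True})=V(p)=\{0,1\},\qquad V(\neg\psi)=1-V(\psi),\qquad V(\mathsf X\psi)=V(\psi),\\
&V(\psi_1\wedge\psi_2)=V(\psi_1\,\mathsf U\,\psi_2)=V(\psi_1)\cup V(\psi_2),\\
&V(f(\psi_1,\dots,\psi_k))=\hat f\bigl(V(\psi_1)\times\dots\times V(\psi_k)\bigr),
\end{aligned}$$
and, for $\psi=\psi_1\,\mathsf U_\eta\,\psi_2$,
$$V(\psi^\circ)=\bigcup_{i\le R_\eta}r^i\bigl(V(\psi_1)\cup V(\psi_2)\bigr),\qquad V(\psi)=\bigcup_{i\le K_\eta}g_i\bigl(V(\psi^\circ)\bigr).$$
By induction, each supremum in the surrogate semantics ranges over a subset of the corresponding $V(\psi)$. It is therefore a maximum, and $\langle\pi,\psi\rangle$ is a well-defined element of $V(\psi)$.

Let $K$ and $R$ be the largest $K_\eta$ and $R_\eta$, with $K=0$ and $R=1$ if there is no discounting. Another induction gives
$$|V(\psi)|\le\bigl(2(K+1)(R+1)\bigr)^{|\psi|},\tag{3}$$
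where $|\psi^\circ|=|\psi|$.

**Lemma 3.2 (accuracy).** Let $\omega$ be a common modulus of the operators in $\varphi$. Put
$$n_0=\lceil\log(2/\varepsilon)\rceil,\qquad n_{k+1}=\omega(n_k+1),\qquad n_*=n_{|\varphi|}.$$
Every $2^{-n_*}$-scheme satisfies $|\langle\pi,\varphi\rangle-[\![\pi,\varphi]\!]|\le\varepsilon/2$ for all $\pi$.

*Proof.* Let $\tau=2^{-n_*}$. We show that a subformula of height at most $k$ has error at most $2^{-n_{|\varphi|-k}}$, uniformly in $\pi$. Leaves have error at most $\tau$.

For $k\ge1$ put $n=n_{|\varphi|-k}$. The immediate subformulas have error at most $2^{-\omega(n+1)}\le2^{-n-1}$. Negation, minima, suprema and multiplication by $\eta(i)$ do not increase errors. An operator $f$ turns the error into at most $2^{-n-1}$. Passing to $\hat f$ or to the maps $g_i$ adds at most $\tau\le2^{-n-1}$. ∎

Next we characterize the surrogate values by local rules. A *column* is a map $x$ that assigns to each $\psi\in\mathrm{cl}(\varphi)$ an element of $V(\psi)$.

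**Definition 3.3 (consistency and fairness).** A sequence $x_0x_1\ldots$ of columns is *consistent with $\pi$ at time $t$* if the following hold.

- $x_t(\mathtt{True})=1$, $\;x_t(p)=[\![\pi^t,p]\!]$ and $x_t(\mathsf X\psi)=x_{t+1}(\psi)$.
- Within $x_t$, the connectives $\neg$, $\wedge$ and $f$ act as $1-v$, $\min$ and $\hat f$.
- For $\psi=\psi_1\,\mathsf U\,\psi_2$,
$$x_t(\psi)=x_t(\psi_2)\vee\bigl(x_t(\psi_1)\wedge x_{t+1}(\psi)\bigr).\tag{4}$$
- For $\psi=\psi_1\,\mathsf U_\eta\,\psi_2$, writing $y_i=\min_{j<i}g_j(x_{t+j}(\psi_1))$,
$$x_t(\psi^\circ)=x_t(\psi_2)\vee\bigl(x_t(\psi_1)\wedge r(x_{t+1}(\psi^\circ))\bigr),\tag{5}$$
$$x_t(\psi)=\max_{i<K_\eta}\bigl(y_i\wedge g_i(x_{t+i}(\psi_2))\bigr)\ \vee\ \bigl(y_{K_\eta}\wedge g_{K_\eta}(x_{t+K_\eta}(\psi^\circ))\bigr).\tag{6}$$

The sequence is *fair* if, for each undiscounted $\psi=\psi_1\,\mathsf U\,\psi_2$, we have $x_t(\psi)=x_t(\psi_2)$ for infinitely many $t$.

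**Lemma 3.4.** Exactly one fair sequence is consistent with $\pi$ at all times, namely $x_t(\psi)=\langle\pi^t,\psi\rangle$.

*Proof.* Nondecreasing maps commute with maxima and minima of nonempty finite sets. So the surrogate values satisfy (4) and (5), by splitting off the term $i=0$ in their definitions. They satisfy (6) by splitting off the terms $i<K_\eta$.

For fairness, fix $T$ and choose $t\ge T$ maximizing $\langle\pi^t,\psi_2\rangle$, which is possible because $V(\psi_2)$ is finite. Then $\langle\pi^t,\psi_1\,\mathsf U\,\psi_2\rangle=\langle\pi^t,\psi_2\rangle$.

Uniqueness is by induction on subformulas, and only the untils need an argument. Let $\psi=\psi_1\,\mathsf U\,\psi_2$. Unfolding (4) up to a time $t+k$ with $x_{t+k}(\psi)=x_{t+k}(\psi_2)$ gives
$$x_t(\psi)=\max_{i\le k}\bigl(x_{t+i}(\psi_2)\wedge\min_{j<i}x_{t+j}(\psi_1)\bigr).$$
By fairness $k$ can be arbitrarily large, so $x_t(\psi)=\langle\pi^t,\psi\rangle$.

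For a discounted until, unfold (5) $R_\eta$ times. The remaining occurrence of $\psi^\circ$ lies under $r^{R_\eta}$ and vanishes. Thus $x_t(\psi^\circ)$ is determined by the values of $\psi_1$ and $\psi_2$, and then (6) determines $x_t(\psi)$. ∎

**Definition 3.5 (value tableau).** The *value tableau* $\mathcal T$ of a scheme is the following generalized Büchi automaton with outputs.

- Its states are the tuples $(x_0,\dots,x_K)$ of columns. All of them are initial, and the *output* of such a state is $x_0(\varphi)$.
- It has a transition from $(x_0,\dots,x_K)$ to $(x_1,\dots,x_{K+1})$ on the letter $\pi_0$ if the rules of Def. 3.3 hold for $t=0$.
- For each $\psi=\psi_1\,\mathsf U\,\psi_2$ it has an acceptance set, consisting of the states with $x_0(\psi)=x_0(\psi_2)$.

A run is accepting if it meets every acceptance set infinitely often. Lemma 3.4 now reads as follows.

**Proposition 3.6.** Every computation $\pi$ has exactly one accepting run in $\mathcal T$. The output of its first state is $\langle\pi,\varphi\rangle$. ∎

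## 4 Near-Optimal Scheduling for Continuous Operators

The algorithm builds a $2^{-n_*}$-scheme and searches the product graph $\mathcal K\times\mathcal T$. This graph has an edge $(w,q)\to(w',q')$ when $w\to w'$ is an edge of $\mathcal K$ and $\mathcal T$ moves from $q$ to $q'$ on the label of $w$. A vertex is *live* if some path from it meets every acceptance set infinitely often. The algorithm picks a live vertex of greatest output and prints the $\mathcal K$-component of an accepting lasso from it.

**Lemma 4.1 (search).** The printed path is $\varepsilon$-optimal.

Suppose moreover that the states of $\mathcal T$ have names of length at most $S$, not necessarily unique. Suppose that validity of names, transitions, acceptance sets, and comparisons of outputs with each other and with $v$ are decidable in space $S$. Then the gap problem is solvable in nondeterministic space $O(S+\log|\mathcal K|)$, and the lasso can be printed in deterministic space $O((S+\log|\mathcal K|)^2)$.

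*Proof.* By Prop. 3.6, the outputs of live vertices are exactly the surrogate values of the paths of $\mathcal K$. By Lem. 3.2, their maximum is within $\varepsilon/2$ of $\mathrm{opt}(\mathcal K,\varphi)$, and a path attaining it is $\varepsilon$-optimal.

For the gap problem it therefore suffices to decide whether some live vertex has output at least $v$. Guess such a vertex, a path from it to a vertex $y$, and a nonempty cycle through $y$ that meets the acceptance sets in turn. Only a constant number of vertices and one counter are stored.

Savitch's procedure decides reachability within a given number of steps in quadratic space. With it we can enumerate the vertices to find a best live one, a suitable $y$, and a member of each acceptance set in the strongly connected component of $y$. Shortest connecting paths are then printed one vertex at a time. ∎

It remains to construct schemes with short states. For a power $\delta$ of $1/2$, let $Y_\delta$ be the set of multiples of $\delta$ in $[0,1]$, and let $\lfloor\cdot\rfloor_\delta$ denote rounding down to $Y_\delta$.

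If $\delta\le\tau/2$, an effective operator $f$ yields a suitable $\hat f$ on $Y_\delta$: compute $f$ to within $\tau/2$, clip the result to $[0,1]$, and round down. Def. 3.1 does not require $\hat f$ to be monotone.

### 4.1 The Algorithm for Exponential Discounting

**Lemma 4.2.** Let $\lambda\in[0,1)$, $\delta\le\tau(1-\lambda)$ and $r(v)=\lfloor\lambda v\rfloor_\delta$. Then $0\le\lambda^iv-r^i(v)\le\tau$ for all $i$ and all $v\in Y_\delta$. Moreover $r^R=0$ for $R=\lceil(1+\log(1/\delta))/(1-\lambda)\rceil$.

*Proof.* The errors $e_i=\lambda^iv-r^i(v)$ satisfy $e_0=0$ and $0\le e_{i+1}\le\lambda e_i+\delta$. Hence $e_i\le\delta/(1-\lambda)\le\tau$. Also $r^R(v)\le\lambda^R<\delta$, so $r^R(v)=0$. ∎

For $\exp_\lambda$ we can thus take $K_\eta=0$ and $g_0=\mathrm{id}$. A state of $\mathcal T$ is then a single column, with $O(|\varphi|\log(1/\delta))$ bits. The event horizon may be exponential in the length of $\lambda$, but it does not enter this bound.

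Nested non-Lipschitz operators, such as square roots, can make $n_*$ exponential, so that grid points are too long to store. For semialgebraic operators we store short expressions for the values instead.

**Lemma 4.3.** Fix a finite set $\mathcal F$ of continuous semialgebraic operators. For each formula of $\mathrm{LTL}^{\rm disc}[\mathcal D_{\exp},\mathcal F]$ and each $\varepsilon$, there is a $2^{-n_*}$-scheme that meets the hypotheses of Lem. 4.1 with $S$ polynomial in the input length.

### 4.2 The General Algorithm

**Definition 4.4 (horizons).** The *event horizon* $h_\eta(n)$ is the least $i$ with $\eta(i)\le2^{-n}$. The *stationarity horizon* $s_\eta(n)$ is the least $K$ for which some $\lambda\in[0,1)$ satisfies
$$|\eta(K+i)-\eta(K)\lambda^i|\le2^{-n}\qquad\text{for all }i\in\mathbb N.$$

Both horizons are nondecreasing in $n$. Taking $\lambda=0$ shows that $s_\eta\le h_\eta$. For exponential functions $s_\eta=0$.

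**Lemma 4.5.** Let $\eta$ be effective, $\tau=2^{-n}$, $\eta(2^B)\le2^{-n-3}$ and $\delta\le2^{-2n-6-B}$. From $n,B,\delta$ one can compute data as in Def. 3.1(3) on $Y_\delta$ with $K_\eta\le s_\eta(n+3)$.

If $\eta$ is polynomial-time computable, then finding $K_\eta$ and evaluating $r,g_0,\dots,g_{K_\eta}$ takes space polynomial in $n+B+\log(1/\delta)$.

**Theorem 4.6 (main theorem).**

1. If the discounting functions are effective and the operators are continuous and effective, then an $\varepsilon$-optimal lasso can be computed.
2. Let $\mathcal F$ be a polynomial-time Lipschitz family, or a fixed finite set of continuous semialgebraic operators. For $\mathrm{LTL}^{\rm disc}[\mathcal D_{\exp},\mathcal F]$, an $\varepsilon$-optimal lasso can be computed in polynomial space, and the gap problem is PSPACE-complete. For fixed $\varphi,v,\varepsilon$ the gap problem is in NLOGSPACE.
3. Fix a formula over $\mathcal D_{\exp}$ and a polynomial-time Lipschitz family. Then an $\varepsilon$-optimal lasso can be computed in time polynomial in $|\mathcal K|$ and the bit length of $\varepsilon$.

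*Proof.* (1) Compute $n_*$ from the moduli. For each $\eta$ in $\varphi$, search for a $B$ at which an approximation certifies $\eta(2^B)\le2^{-n_*-3}$. The search ends because $\eta$ tends to $0$. For a small enough common $\delta$, Lem. 4.5 gives a computable scheme on the finite set $Y_\delta$. Apply Lem. 4.1.

(2) In the Lipschitz case, let $L\ge1$ bound the Lipschitz constants in $\varphi$. Then $\omega(n)=n+\lceil\log L\rceil$ is a common modulus, so
$$n_*=n_0+|\varphi|\,(1+\lceil\log L\rceil)$$
is polynomial in the input length. Let $\lambda$ be the largest discount factor in $\varphi$, or $0$ if there is none. Let $\delta$ be the largest power of $1/2$ with $\delta\le2^{-n_*-1}(1-\lambda)$. Then $\log(1/\delta)$ is polynomial too.

Lemma 4.2 gives a scheme with $K=0$. Its states have polynomial length, and its rules can be checked in polynomial time. Membership in $V(\psi)$ is decidable in polynomial space by following the inductive definition. So Lem. 4.1 applies with polynomial $S$.

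In the semialgebraic case, Lem. 4.3 gives the same conclusion.

For fixed $\varphi,v,\varepsilon$, the bound $S$ is constant, which gives NLOGSPACE. PSPACE-hardness is inherited from the problem of whether some path satisfies a Boolean LTL formula [15], with $v=\varepsilon=1/2$.

(3) For fixed $\varphi$, the scheme in (2) has $K=0$ and $R=O(1+\log(1/\varepsilon))$. By inequality (3), $\mathcal T$ has at most $(2R+2)^{2|\varphi|^2}$ states. The sets $V(\psi)$ and the product graph can therefore be built in polynomial time. The live vertices and the lasso are found from its strongly connected components. ∎

### 4.3 Open and Probabilistic Systems

The tableau approximates $\varphi$ on every computation, so its use is not limited to Kripke structures.

**Corollary 4.7.** Let $\varphi$ range over $\mathrm{LTL}^{\rm disc}[\mathcal D_{\exp},\mathcal F]$ for a polynomial-time Lipschitz family $\mathcal F$. The following can be computed in doubly exponential time.

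1. Given a partition of $AP$ into inputs and outputs: a finite-state controller whose worst-case value is within $\varepsilon$ of the supremum over all controllers.
2. Given a finite labelled Markov decision process with rational probabilities: a finite-memory policy whose expected value is within $\varepsilon$ of the supremum over all policies.

The gap version of the first problem includes LTL realizability, which is 2EXPTIME-hard [14].

## 5 Complexity for Other Discounting Functions

We now show that, for a broad class of functions, the space taken by the window in Lem. 4.5 is needed.

**Definition 5.1 (regularity).** A discounting function $\eta$ is *regular* if:

1. it is polynomial-time computable;
2. $h_\eta(n)\le2^{B(n)}$ for some polynomial $B$;
3. the ratio $\rho(i)=\eta(i+1)/\eta(i)$ is eventually nondecreasing or eventually nonincreasing.

The last condition says that $\eta$ is eventually log-convex or eventually log-concave.

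**Theorem 5.2 (classification).** Let $\eta$ be regular, and let $\mathcal F$ be a polynomial-time Lipschitz family containing $\oplus$. The gap problem for $\mathrm{LTL}^{\rm disc}[\{\eta\},\mathcal F]$ is complete, under polynomial-time many-one reductions, for
$$\mathsf C_\eta=\bigcup_{c\ge1}\mathrm{NSPACE}\bigl(n^c\,(1+s_\eta(n^c))\bigr).$$
The upper bound uses only the first two regularity conditions. The lower bound holds with $\mathcal F=\{\oplus\}$ and a fixed Kripke structure with four states. It also applies to finding just the first state of an $\varepsilon$-optimal path.

**Example 5.3.** The following functions are regular. The estimates are verified in Appendix A.7.

| $\eta(i)$ | $s_\eta(n)$ | $\mathsf C_\eta$ |
|---|---|---|
| $2^{-i}$, $\;2^{-i^2}$, $\;2^{-\sqrt i}$ | at most $n^2$ | PSPACE |
| $2^{-\nu(i)}$ with $\nu(i)=2^{(\log(i+2))^{1/a}}$, for an integer $a\ge2$ | $2^{\Theta(\log^an)}$ | $\mathrm{SPACE}(2^{O(\log^an)})$ |
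| $1/(i+1)$ | $2^{\Theta(n)}$ | EXPSPACE |

By the space hierarchy theorem, these classes are pairwise distinct.

The lower bound has two ingredients. For a discounting function $\zeta$ and $N\ge1$, put
$$\Delta_\zeta(N)=\zeta(N-1)\zeta(N+1)-\zeta(N)^2.$$
This vanishes for exponential functions, and it measures how much $\log\zeta$ bends at $N$. The first ingredient is that a large stationarity horizon forces a detectable bend at a large distance. We state this for $\eta$ sampled every $m$ steps, since the reduction spreads each letter over $m$ steps.

**Lemma 5.4 (bend).** Suppose $\rho$ is nondecreasing from $i_0$ on. Let $m\ge\max(i_0,1)$ and $\zeta(i)=\eta(mi)$. Then $\zeta(i+1)/\zeta(i)$ is nondecreasing for $i\ge1$.

If moreover $h_\eta(n)\le2^B$ and $s_\eta(n)\ge2m$, then some $N$ satisfies
$$2\le N<2^B,\qquad1+s_\eta(n)\le2mN,\qquad\Delta_\zeta(N)\ge2^{-3n-2B}.$$

The second ingredient is that a bend at $N$ lets a short formula look exactly $N$ steps ahead. We weight positions geometrically, at a rate between the two slopes at the bend. The minimum inside (1) then singles out the position at distance $N$.

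Let $\zeta$ be a discounting function such that $\sigma(i)=\zeta(i+1)/\zeta(i)$ is nondecreasing for $i\ge1$. Let $N\ge2$ and $0<\beta\le\Delta_\zeta(N)$. Put
$$\kappa=1+\beta/3,\qquad\mu=\kappa\,\sigma(N-1),\qquad u_j=\tfrac12\beta^2\mu^{-j}\quad(0\le j<N).\tag{7}$$
Position $t$ has *offset* $t\bmod N$ and *colour* $\lfloor t/N\rfloor\bmod3$. Given a formula $A$, call a computation *prepared* if:

- for each $e\in\mathbb Z_3$, the proposition $\mathit{col}_e$ holds exactly at the positions of colour $e$;
- at each position of offset $j$, the value of $A$ lies in $[u_j,(1+\beta/6)u_j]$.

For a literal $\chi$ and $d\ge1$ define
$$\begin{aligned}
D_{0,e}(\chi)&=\neg\chi\vee A,\\
D_{l+1,e}(\chi)&=\bigl(\neg\mathit{col}_{e+1}\vee D_{l,e+1}(\chi)\bigr)\ \mathsf U_\zeta\ \mathit{col}_{e+2},\\
\mathrm{Ahead}_d(\chi)&=\textstyle\bigvee_{e\in\mathbb Z_3}\Bigl(\mathit{col}_e\wedge\bigl((\neg D_{d,e}(\chi))\oplus D_{d,e}(\neg\chi)\bigr)\Bigr).
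\end{aligned}$$
The last formula has size $O(d+|A|)$ and does not mention $N$.

**Lemma 5.5 (delay).** Let $\pi$ be prepared and $\varepsilon=\beta^{d+3}/24$. The value of $\mathrm{Ahead}_d(\chi)$ at position $t$ is at least $\frac12+\varepsilon$ if $\chi$ holds at position $t+dN$. Otherwise it is at most $\frac12-\varepsilon$.

With this delay a formula can compare successive configurations of a Turing machine that uses about $dN$ cells. Appendix A.6 carries out the reduction.

## 6 Conclusions and Future Work

Under exponential discounting, near-optimal scheduling with polynomial-time Lipschitz operators, or with finitely many continuous semialgebraic ones, has the same complexity as Boolean LTL model checking. For a regular discounting function and polynomial-time Lipschitz operators including $\oplus$, the complexity is determined by the stationarity horizon. Several questions remain.

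**Irregular Discounting.** Theorem 5.2 does not classify functions whose ratios oscillate, or functions that decay as slowly as $1/\log i$. For effective functions of these kinds, Thm. 4.6 still gives an algorithm.

**Coarse Margins.** Our lower bounds above PSPACE use exponentially small margins. We have not determined the complexity for general $\eta$ when $1/\varepsilon$ is written in unary.

**Implementation.** We have not implemented the algorithm. For exponential discounting and $\oplus$, the tableau's transitions are constraints on short bit vectors, which suggests using a symbolic model checker.

## References

1. S. Almagor, U. Boker, O. Kupferman. Formalizing and reasoning about quality. ICALP 2013.
2. S. Almagor, U. Boker, O. Kupferman. Discounting in LTL. TACAS 2014; arXiv:1406.4249. Journal version of [1, 2]: Formally reasoning about quality, *J. ACM* 63(3), 2016.
3. S. Almagor, O. Kupferman. High-quality synthesis against stochastic environments. CSL 2016; arXiv:1608.06567.
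4. R. Alur, O. Bastani, K. Jothimurugan, M. Perez, F. Somenzi, A. Trivedi. Policy synthesis and reinforcement learning for discounted LTL. CAV 2023; arXiv:2305.17115.
5. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
6. S. Bansal, L. Kavraki, M. Y. Vardi, A. Wells. Synthesis from satisficing and temporal goals. AAAI 2022; arXiv:2205.10464.
7. N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Y. Vardi. Categorizer automata for discounted-sum payoffs. arXiv:2608.26763, 2026.
8. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
9. U. Boker, T. A. Henzinger. Exact and approximate determinization of discounted-sum automata. *Log. Methods Comput. Sci.* 10(1), 2014.
10. J. Canny. Some algebraic and geometric computations in PSPACE. STOC 1988.
11. M. Mittelmann, A. Murano, L. Perrussel. Discounting in Strategy Logic. IJCAI 2023; arXiv:2305.15256.
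12. S. Nakagawa, I. Hasuo. Near-optimal scheduling for LTL with future discounting. TGC 2015; arXiv:1410.4950.
13. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3(3), 2007.
14. R. Rosner. *Modular Synthesis of Reactive Systems.* PhD thesis, Weizmann Institute of Science, 1992.
15. A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.
16. R. H. Strotz. Myopia and inconsistency in dynamic utility maximization. *Rev. Econ. Stud.* 23(3), 1955.
17. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.

## A Omitted Proofs

### A.1 Proof of Lem. 4.3

We use two known results.

- A continuous semialgebraic $f$ on $[0,1]^k$ satisfies $|f(x)-f(y)|^a\le C\|x-y\|$ for some integers $a,C\ge1$. This is Łojasiewicz's inequality [8, Cor. 2.6.7], applied to $f(x)-f(y)$ and $\|x-y\|$.
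- The existential theory of the reals is decidable in polynomial space [10].

Since $\mathcal F$ is finite, the first result gives a common modulus $\omega(n)=an+b$ with constants $a$ and $b$. Hence $n_*\le2^{O(|\varphi|)}n_0$, and $n_*$ has polynomially many bits.

*The scheme.* Put $\tau=2^{-n_*}$, $Y=[0,1]$ and $\hat f=f$. For $\eta=\exp_\lambda$ take $K_\eta=0$, $g_0=\mathrm{id}$, and
$$r(v)=\begin{cases}\lambda v&\text{if }\lambda v\ge\tau,\\0&\text{otherwise.}\end{cases}$$
This map is nondecreasing. For $i\ge1$, the value $r^i(v)$ is $\lambda^iv$ if $\lambda^iv\ge\tau$, and $0$ otherwise. So (2) holds. We may take $R_\eta=\lceil(n_*+1)/(1-\lambda)\rceil$, which has polynomially many bits.

*Names.* Name an element of $V(\psi)$ by the choices that produce it in the inductive definition of $V(\psi)$. These are a bit at an atom, a choice of argument at a conjunction or an until, and an exponent $i\le R_\eta$ at a discounted until. At an operator we give a name for each argument. Each node of the syntax tree is used at most once, so a name has $O(|\varphi|\log(R+1))$ bits. A state is named by at most $2|\varphi|$ such names, and their validity is a syntactic check.

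*Tests.* The number denoted by a name is the unique solution of an existential formula of polynomial size. To write this formula, introduce a variable for each intermediate value and use the defining formula of each $f$. Define $\tau$ and the powers $\lambda^i$ by repeated squaring, and express $r^i$ by the case distinction above.

Each remaining test in Lem. 4.1 is a condition of polynomial size on such uniquely defined numbers. It is built from comparisons, $\min$, $\max$, $1-v$, $r$ and the operators. It is therefore an existential sentence of polynomial size, and can be decided in polynomial space. ∎

### A.2 Proof of Lem. 4.5

Put $\alpha=\tau/8$ and $H=2^B$, so that $\eta(H)\le\alpha$ and $\delta\le\alpha^2/H$. A *candidate* is a pair $(K,\lambda)$ in which $K\le H$ and $\lambda\in[0,1)$ is a multiple of $\alpha/H$. Its *error* is
$$\max_{i\le H}|\eta(K+i)-\eta(K)\lambda^i|.$$
Go through the candidates in order of increasing $K$, computing each error to within $\alpha$. Stop at the first one whose computed error is at most $3\alpha$.

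Consider $K=s_\eta(n+3)\le H$, and round a witnessing $\lambda$ down to a multiple of $\alpha/H$. For $i\le H$ this changes $\lambda^i$ by at most $\alpha$, so we get a candidate of error at most $2\alpha$. The search therefore stops at a candidate with $K\le s_\eta(n+3)$ and error at most $4\alpha$.

For this candidate and $i>H$, we have $\eta(K+i)\le\alpha$ and
$$\eta(K)\lambda^i\le\eta(K)\lambda^H\le\eta(K+H)+4\alpha\le5\alpha.$$
Thus $|\eta(K+i)-\eta(K)\lambda^i|\le5\alpha$ for all $i$.

For $i\le K$, let $a_i\in[0,1]$ be a deterministically computed rational within $\alpha$ of $\eta(i)$. Set $K_\eta=K$, $g_i(v)=\lfloor a_iv\rfloor_\delta$ and $r(v)=\lfloor\lambda v\rfloor_\delta$. Since $1-\lambda\ge\alpha/H$, Lem. 4.2 supplies $R_\eta$ and shows $|r^i(v)-\lambda^iv|\le\alpha$.

For $i\le K$, the error in (2) is at most $\delta+\alpha$. For the later indices,
$$|g_K(r^i(v))-\eta(K+i)v|\le\delta+\alpha+\alpha+5\alpha\le\tau.$$
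The four terms come from the rounding, from $a_K$, from $r^i$, and from the exponential approximation.

All counters have polynomial length. The powers $\lambda^i$ are approximated by repeated squaring with $O(n+B)$ digits, and each $a_i$ is recomputed when needed. This gives the space bound. ∎

### A.3 Proof of Cor. 4.7

By Lem. 3.2 it suffices to optimize the surrogate value exactly. For each of the exponentially many $v\in V(\varphi)$, restrict the initial states of $\mathcal T$ to those with output at least $v$. After merging the acceptance sets by the usual counter, this is a Büchi automaton of exponential size for $\{\pi:\langle\pi,\varphi\rangle\ge v\}$.

A Büchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities [13]. Call the resulting automaton $\mathcal P_v$.

(1) A parity game with $M$ vertices and $k$ priorities can be solved in time $M^{O(k)}$, with positional strategies. Solve the synthesis game of each $\mathcal P_v$, and return a winning strategy for the largest winnable $v$. It is optimal because the worst-case surrogate value of any controller lies in $V(\varphi)$.

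(2) Following the approach of [3], take the product of the process with all the $\mathcal P_v$. Its size is doubly exponential. We use three standard facts [5, Ch. 10]:

- almost-sure parity objectives and maximal reachability probabilities are solvable in polynomial time, with finite-memory policies;
- under any policy, the states visited infinitely often almost surely form an end component;
- within an end component, some policy almost surely stays there and visits all its states infinitely often.

For a product state $y$, let $b(y)$ be the largest $v$ such that the parity condition of $\mathcal P_v$ can be met almost surely from $y$, or $0$ if there is none. Consider the problem in which the controller may stop at any time and collect $b(y)$, receiving $0$ if it never stops. This is a reachability problem, in which stopping at $y$ reaches the goal with probability $b(y)$. Let $J$ be its value function and $y_0$ the initial state.

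Follow an optimal policy for this problem. When it would stop at $y$, switch to the almost-sure policy for $b(y)$, if there is one. The expected surrogate value is at least $J(y_0)$.

Conversely, fix any policy. Almost surely, a play $y_0y_1\ldots$ of surrogate value $v$ settles in an end component that satisfies the parity condition of $\mathcal P_v$. On that component $J\ge b\ge v$. So the surrogate value is almost surely at most $\liminf_tJ(y_t)$. Since $J(y_t)$ is a supermartingale, Fatou's lemma bounds the expected surrogate value by $J(y_0)$. ∎

### A.4 Proof of Lem. 5.4

The ratio $\sigma(i)=\zeta(i+1)/\zeta(i)$ equals $\prod_{k=mi}^{mi+m-1}\rho(k)$. This proves the first claim.

Put $K=s_\eta(n)$, $H=h_\eta(n)$ and $\gamma=2^{-n-2B}$. Then $i_0\le K-1$ and $K\le H$. We claim that some $N_0$ with $K\le N_0<H$ has $\rho(N_0)-\rho(N_0-1)>\gamma$.

Suppose not, and let $\lambda=\rho(K-1)<1$. Then $0\le\rho(k)-\lambda\le H\gamma$ for $K-1\le k<H$. Comparing products of numbers in $[0,1]$ factor by factor gives
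$$0\le\eta(K-1+i)-\eta(K-1)\lambda^i\le H^2\gamma\le2^{-n}\qquad\text{if }K-1+i\le H.$$
For larger $i$, monotonicity of $\rho$ gives
$$0\le\eta(K-1)\lambda^i\le\eta(K-1+i)\le2^{-n}.$$
Hence $s_\eta(n)\le K-1$, a contradiction.

Let $N=\lfloor N_0/m\rfloor$. Then $2\le N<2^B$ and $1+K\le m(N+1)\le2mN$. Also $\zeta(N)\ge\eta(N_0)>2^{-n}$. In the product
$$\frac{\sigma(N)}{\sigma(N-1)}=\prod_{k=mN}^{mN+m-1}\frac{\rho(k)}{\rho(k-m)},$$
every factor is at least $1$. The factor for $k=N_0$ is at least $\rho(N_0)/\rho(N_0-1)>1+\gamma$. Therefore
$$\Delta_\zeta(N)=\zeta(N)^2\Bigl(\frac{\sigma(N)}{\sigma(N-1)}-1\Bigr)\ge2^{-2n}\gamma.\qquad∎$$

### A.5 Proof of Lem. 5.5

From $\Delta_\zeta(N)\ge\beta$ we get $\beta<1$, $\;\zeta(N)\ge\zeta(N+1)\ge\beta$, and
$$\sigma(N)/\sigma(N-1)\ge1+\beta\ge\kappa^2.$$
Thus $\sigma(i)\le\mu/\kappa$ for $1\le i<N$, and $\sigma(i)\ge\kappa\mu$ for $i\ge N$. In particular $\mu<1$. Multiplying these inequalities gives
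$$\zeta(N+k)\ge\kappa\,\zeta(N)\,\mu^k\qquad\text{for all }k>-N,\ k\ne0.\tag{8}$$
They also give $\mu^{N-1}\ge\zeta(N)/\zeta(1)\ge\beta$. Since $N\ge2$, it follows that
$$\mu^N\ge\beta^2,\qquad\beta^2/2\le u_j\le1/2\quad(0\le j<N).\tag{9}$$

For a position $t$ of offset $j$ and colour $e$, define
$$Q_l(t)=\frac{[\![\pi^t,D_{l,e}(\chi)]\!]}{\zeta(N)^l\,u_j}.$$

**Claim.** If $\chi$ holds at $t+lN$, then $1\le Q_l(t)\le1+\beta/6$. Otherwise $Q_l(t)\ge\kappa$.

For $l=0$, the numerator is the value of $A$ if $\chi$ holds at $t$, and is $1$ otherwise. The claim follows from preparedness and $u_j\le1/2$.

For the inductive step, evaluate (1) for $D_{l+1,e}(\chi)$. The right argument is Boolean and first holds at distance $2N-j$. Later witnesses give no larger value. The remaining positions of the current block contribute terms $\zeta(i)\ge\zeta(2N-j)$, which can be omitted. The position $t_k=t-j+N+k$ of the next block has offset $k$. The value is therefore
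$$\zeta(2N-j)\ \wedge\ \min_{0\le k<N}\zeta(N+k-j)\,\zeta(N)^l\,u_k\,Q_l(t_k).$$
Divide each term by $\zeta(N)^{l+1}u_j$.

- The term $k=j$ becomes $Q_l(t+N)$.
- A term $k\ne j$ becomes at least $\kappa$. This follows from (8), from $\mu^{k-j}u_k=u_j$, and from $Q_l(t_k)\ge1$.
- The first term becomes at least $\kappa$, because (8) and (9) give $\zeta(2N-j)\ge\kappa\zeta(N)\mu^{N-j}\ge\kappa\zeta(N)u_j$.

So $Q_{l+1}(t)$ is the minimum of $Q_l(t+N)$ and a number that is at least $\kappa$. This proves the claim.

Exactly one of $\chi$ and $\neg\chi$ holds at $t+dN$. By the claim, the value of $D_{d,e}$ for the true literal is smaller than that for the false one by at least
$$(\beta/6)\,\zeta(N)^d\,u_j\ge\beta^{d+3}/12=2\varepsilon.$$
The value of $\mathrm{Ahead}_d(\chi)$ at $t$ is
$$\tfrac12+\tfrac12\bigl([\![\pi^t,D_{d,e}(\neg\chi)]\!]-[\![\pi^t,D_{d,e}(\chi)]\!]\bigr),$$
and the lemma follows. ∎

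### A.6 Proof of Thm. 5.2

**Upper bound.** As in the proof of Thm. 4.6, $n_*$ is polynomial in the input length. Apply Lem. 4.5 with $n=n_*$, $B=B(n_*+3)$ and $\delta=2^{-2n_*-6-B}$. A state of $\mathcal T$ then consists of at most $1+s_\eta(n_*+3)$ columns of polynomial length. The tests of Lem. 4.1 need only polynomial additional space. Since $s_\eta$ is nondecreasing, the gap problem is in $\mathsf C_\eta$.

**Lower bound.** Let $\mathcal L\in\mathsf C_\eta$. For an input $w$ put $n=|w|^c$. For a suitable constant $c\ge2$, the language $\mathcal L$ is accepted by a nondeterministic one-tape machine $T$ that uses at most $n(1+s_\eta(n))$ cells. Finitely many short inputs are handled by a table.

*Step 1: computations of $T$, given a delay.* Let $P$ be a set of propositions and $P'=\{p':p\in P\}$ a disjoint copy. Call a computation *$M$-faithful* if, for all $t$ and all $p\in P$, the proposition $p'$ holds at $t$ exactly when $p$ holds at $t+M$.

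We construct in polynomial time a Boolean LTL formula $\theta_w$ over $P\cup P'$ such that, for every $M\ge|w|+2$,
$$\theta_w\text{ has an }M\text{-faithful model}\iff T\text{ accepts }w\text{ within }M-1\text{ cells}.\tag{10}$$
This is the standard encoding of computations, as in [15]. Let $\Gamma$ consist of a separator, the tape letters and the instructions of $T$. An instruction in a cell records the head, the state, the scanned letter and the next move. The accepting state is given idle instructions. Put $P=\Gamma\cup\{z\}$. The formula $\theta_w$ states the following.

- Exactly one symbol of $\Gamma$ holds at each position.
- $\mathsf G(z\to\mathsf Xz)\wedge\neg z'\wedge\mathsf Xz'$. In an $M$-faithful model, this makes $z$ true exactly at the positions after $M$.
- The positions without $z$ spell a separator, an initial configuration on $w$ padded with blanks, and another separator.
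- For each $t$, the primed symbol at $t+1$ is a permitted successor of the symbols at $t,t+1,t+2$. Separators are copied, and the head may not move onto one.
- The accepting state eventually occurs.

The $M$-faithful models are precisely the accepting computations written in rows of $M-1$ cells. This proves (10).

For $d\ge1$ put
$$\Phi_0=\theta_w\wedge\mathsf G\bigwedge_{p\in P}(p'\leftrightarrow\mathsf X^dp).$$
If $\rho$ is eventually nonincreasing, then $\eta$ decays at least geometrically, so $s_\eta(n)\le h_\eta(n)=O(n)$. In this case take $\Phi=\Phi_0$ with a large enough polynomial $d$, put $m=2|P|$ and $\varepsilon=1/2$, and go to Step 4. From now on, assume that $\rho$ is nondecreasing from $i_0$ on.

*Step 2: enforcing preparedness.* We may assume $B=B(n)\ge n$. Put $\beta=2^{-3n-2B-1}$. Consider the following algorithm on $B$-bit numbers $m,N,j$, where $\zeta(i)=\eta(mi)$.

1. Reject unless $m\ge\max(i_0,1)$, $N\ge2$ and $j<N$.
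2. Compute $\Delta_\zeta(N)$ to within $\beta/4$, and reject if the result is below $3\beta/2$.
3. Accept, and output the binary digits $b_1,\dots,b_q$ of a number $\sum_ib_i2^{-i}$ in $[u_j,(1+\beta/6)u_j]$, with $u_j$ as in (7).

Passing the second test implies $\Delta_\zeta(N)\ge\beta$, and $\Delta_\zeta(N)\ge2\beta$ implies passing it.

By (9), the target interval lies in $(0,1)$ and has length at least $\beta^3/12$. Moreover $\zeta(N-1)$ and $\zeta(N)$ are at least $\beta$, and the powers $\mu^k$ with $k<N$ lie in $[\beta^2,1]$. So repeated squaring with $O(B+\log(1/\beta))$ digits approximates the midpoint of the interval well enough. The algorithm thus runs in time polynomial in $n$, with $q$ depending only on $n$.

Convert the algorithm into a Boolean circuit of polynomial size, and introduce a proposition for each wire. The number of wires, colours and propositions in $P\cup P'$ is polynomial in $n$. It does not depend on the value given to the input $m$. We now fix $m$ to be the maximum of this number and $i_0$. For long enough $w$ we have $m<2^B$.

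A Boolean LTL formula $\mathrm{Ctrl}$ of polynomial size states that:

- at each position the wires describe an accepting evaluation of the circuit;
- the first input is always $m$, and the second input $N$ never changes;
- the third input starts at $0$ and counts modulo $N$;
- exactly one colour holds at each position, starting with $\mathit{col}_0$ and advancing precisely when the counter wraps around.

The formula
$$A=b_1\oplus\bigl(b_2\oplus\cdots(b_q\oplus\neg\mathtt{True})\cdots\bigr)$$
has the value $\sum_ib_i2^{-i}$. Hence every model of $\mathrm{Ctrl}$ is prepared, for some $N\ge2$ with $\Delta_\zeta(N)\ge\beta$. Conversely, each $N$ with $2\le N<2^B$ and $\Delta_\zeta(N)\ge2\beta$ occurs in a model of $\mathrm{Ctrl}$. The path chooses $N$, so the reduction does not have to find the bend.

*Step 3: the formula.* Put $d=2mn+1$ and $\varepsilon=\beta^{d+3}/24$, which has polynomially many bits. Let $\Phi=\Phi_0\vee\Phi_1$, where
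$$\Phi_1=\theta_w\wedge\mathrm{Ctrl}\wedge\mathsf G\bigwedge_{p\in P}\Bigl(\bigl(p'\wedge\mathrm{Ahead}_d(p)\bigr)\vee\bigl(\neg p'\wedge\mathrm{Ahead}_d(\neg p)\bigr)\Bigr).$$
By Lem. 5.5, $\Phi_1$ has value at least $\frac12+\varepsilon$ on a model of $\theta_w\wedge\mathrm{Ctrl}$ that is $dN$-faithful for its own $N$. On every other computation it has value at most $\frac12-\varepsilon$.

If $w\notin\mathcal L$, then by (10) $\theta_w$ has no $M$-faithful model for any $M\ge d$. So $\Phi$ has value at most $\frac12-\varepsilon$ everywhere.

If $w\in\mathcal L$, there are two cases.

- If $s_\eta(n)<2m$, then $n(1+s_\eta(n))\le d-1$. By (10), $\Phi_0$ takes the value $1$.
- Otherwise Lem. 5.4 gives an $N$ with $2\le N<2^B$, $\;\Delta_\zeta(N)\ge2\beta$ and $n(1+s_\eta(n))\le2mnN\le dN-1$. Combine a $dN$-faithful model of $\theta_w$ with a model of $\mathrm{Ctrl}$ for this $N$, which is possible because the two formulas use disjoint propositions. On the result, $\Phi_1$ has value at least $\frac12+\varepsilon$.

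*Step 4: a fixed Kripke structure.* Let $\mathcal K_0$ be the complete graph, with loops, on four states labelled by the subsets of $\{\#,b\}$. The formula
$$\mathrm{Frame}=\#\wedge\mathsf G\Bigl(\#\to\bigl(\mathsf X^m\#\wedge\bigwedge_{0<i<m}\mathsf X^i\neg\#\bigr)\Bigr)$$
cuts a path into frames of length $m$. Number the propositions of $\Phi$ as $p_0,p_1,\ldots$; there are at most $m$ of them. A frame encodes the letter that contains $p_i$ exactly when $b$ holds at its $i$-th position.

Define a translation that commutes with $\mathtt{True},\neg,\wedge,\oplus$ and satisfies
$$p_i^*=\mathsf X^ib,\qquad(\mathsf X\psi)^*=\mathsf X^m\psi^*,\qquad(\psi_1\,\mathsf U_\zeta\,\psi_2)^*=(\neg\#\vee\psi_1^*)\ \mathsf U_\eta\ (\#\wedge\psi_2^*).$$
The undiscounted until is translated in the same way, with $\mathsf U$ on both sides.

By induction, the value of $\psi^*$ at the start of a frame equals the value of $\psi$ on the encoded computation. For $\mathsf U_\zeta$, only the distances $mi$ contribute to the supremum in (1), and $\eta(mi)=\zeta(i)$. An earlier position at distance $j$ that is not the start of a frame contributes $\eta(j)\ge\eta(mi)$, which does not affect the minimum. The argument for $\mathsf U$ is the same.

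Put $\Psi=\mathrm{Frame}\wedge\Phi^*$. Then $\mathrm{opt}(\mathcal K_0,\Psi)$ is at least $\frac12+\varepsilon$ if $w\in\mathcal L$, and at most $\frac12-\varepsilon$ otherwise. This is the required reduction.

For the last assertion of the theorem, consider
$$(b\wedge\mathsf X\Psi)\vee\bigl(\neg b\wedge(\mathtt{True}\oplus\neg\mathtt{True})\bigr).$$
Paths that start without $b$ have value $\frac12$. Over paths that start with $b$, the supremum is $\mathrm{opt}(\mathcal K_0,\Psi)$. So an $(\varepsilon/2)$-optimal path starts with $b$ exactly when $w\in\mathcal L$. ∎

### A.7 Details for Example 5.3

In the first row $s_\eta(n)\le h_\eta(n)\le n^2$. In the other two rows $h_\eta(n)\le2^{\log^an}$ and $h_\eta(n)\le2^n$, respectively.

All the functions are polynomial-time computable by the usual algorithms for elementary functions. In the second row, the derivative of $\nu$ is eventually decreasing, so $\rho$ is eventually nondecreasing. In the other rows, monotonicity of $\rho$ is immediate.

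For the lower bounds on $s_\eta$, note that if $i\ge s_\eta(n)$, then
$$|\eta(i)\eta(3i)-\eta(2i)^2|\le4\cdot2^{-n}.\tag{11}$$
Indeed, the expression vanishes for the approximating exponential, and all factors lie in $[0,1]$.

For $\eta(i)=1/(i+1)$, the left side of (11) is asymptotic to $1/(12i^2)$. This gives $s_\eta(n)=2^{\Omega(n)}$.

For $\eta=2^{-\nu}$ and $k\in\{2,3\}$, we have $\nu(ki)/\nu(i)-1\sim\frac{\ln k}{a}(\log i)^{1/a-1}$. Hence
$$2\nu(2i)-\nu(i)-\nu(3i)\sim\frac{\ln(4/3)}{a}\,\nu(i)\,(\log i)^{1/a-1}\longrightarrow\infty.$$
For large $i$, the left side of (11) is therefore at least $\eta(2i)^2=2^{-2\nu(2i)}$. So $s_\eta(n)>i$ whenever $i$ is large and $\nu(2i)<(n-2)/2$. This gives $s_\eta(n)=2^{\Omega(\log^an)}$.

The classes in the table follow from these estimates and Savitch's theorem. ∎
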